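# Scheduling Unrelated Machines in NC with Ratio Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic NC algorithm with ratio below 2 for Scheduling Unrelated Parallel Machines, where the number $m$ of machines is part of the input. Fix any $0<\varepsilon\le 1/2$ and any integer $K\ge1$. On inputs of length $N$, the ratio is $1+\varepsilon$ if $m\le K\log N$, and $2-K/m$ otherwise. The best earlier ratio in polylogarithmic time for arbitrary $m$ was $2+\varepsilon$. The main step is to solve the linear relaxation with inverse polynomial error. We reduce this task to testing bipartite graphs for perfect matchings, which was recently shown to be in NC. The method extends to the Generalized Assignment Problem. Given a makespan $T$ and a cost $C$ that some schedule meets, we find in NC a schedule with the same guarantee relative to $T$ and cost at most $(1+\varepsilon)C$. If the costs and $C$ are polynomially bounded integers, we can instead obtain cost at most $C$ and makespan below $2T$.

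## 1 Introduction

The standard way to schedule unrelated machines is to solve a linear program and round its solution. Lenstra, Shmoys and Tardos [15] obtained ratio 2 in this way, and Shmoys and Tardos [25] extended the result to assignments with costs. Shchepin and Vakhania [24] lowered the ratio to $2-1/m$, which is, to our knowledge, the best published sequential bound for general instances. Azar, Panigrahi and Vardi [2] have shown that no constant ratio below 2 is achievable in polynomial time under the Almost-Exponential Time Hypothesis.

In parallel, the obstacle is the linear program, since even approximating general linear programs is P-complete [22]. Serna and Xhafa [23] used the positive linear programming algorithm of Luby and Nisan [18] to give a $(2+\varepsilon)$-approximation in NC for fixed $m$. Efraimidis and Spirakis [8] later gave parallelizable randomized approximation schemes, also for fixed $m$. For arbitrary $m$, ratio $2+\varepsilon$ follows from Young's solver [26] and Li's implementation [16] of the Shmoys–Tardos rounding. Bernstein, Gupta and Wang [3] recently reached that ratio in the distributed setting as well. The running time of these solvers is polynomial in $1/\varepsilon$, so their error cannot be made as small as the $1/m$ that rounding saves. Interior point methods reach such accuracy, but their known depth bounds are polynomial [14].

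In this paper we go below 2 in NC, for every number of machines. For constants $0<\varepsilon\le1/2$ and integer $K\ge1$, put

$$
\rho(\varepsilon,K)=\begin{cases}1+\varepsilon & \text{if } m\le K\log N,\\ 2-K/m & \text{otherwise.}\end{cases}
$$

Our main result, Theorem 12, is a deterministic NC algorithm with ratio $\rho(\varepsilon,K)$. The number of processors is a large polynomial whose degree depends on $\varepsilon$ and $K$.

The proof has three steps. First, we replace the dual of the linear program by a smooth function whose terms involve at most two variables each. On a grid of polynomial side length, this function can be minimized exactly by one batch of bipartite matching tests. The gradient at the minimizer gives a fractional schedule with inverse polynomial error. Second, we round a fractional schedule after discarding a little of the largest jobs on chosen machines. The discarded mass must total less than one job, which permits a saving of about $1/m$ on every machine. Third, we show that a search of constant depth makes discarding unnecessary on all but a small fraction of the machines. This raises the saving to $K/m$.

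Several ingredients are classical. Smoothing a linear program by a quadratic term is used in [19]. The reduction of two-variable submodular terms to a closure or cut problem comes from [20, 10, 11, 21], and the reduction of unary flow problems to matching from [12]. The slots in our rounding are those of [25], and we round matchings bit by bit as in [9, 6]. Guessing the sizes of the large jobs on each machine, without guessing the jobs, appears in [4]. Our contributions are the high-accuracy parallel solver obtained from these tools, its combination with the shifted rounding, and the search in the third step.

### Preliminaries

Algorithms are deterministic and run on a PRAM. We write $N\ge4$ for the length of the original input, and logarithms are to base 2. An algorithm with a rational accuracy parameter $\delta\in(0,1]$ is *efficient* if it takes time polynomial in $\log(N/\delta)$ and uses a number of processors polynomial in $N/\delta$. Sorting, pointer jumping, and arithmetic on rationals, including iterated sums, are in NC. We use three further results.

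**Theorem 1** (Chatterjee, Ghosh, Gurjar, Raj and Thierauf [5]; see also [13]). *Deciding whether a bipartite graph has a perfect matching is in NC.*

**Theorem 2** [17]. *A maximal independent set of a graph can be found in NC.*

**Theorem 3** [7, 1]. *For every constant $\zeta>0$, one can construct in time polylogarithmic in $d$, with polynomially many processors, a multiset $\Omega$ of $d^{O(1)}$ points of $\{0,1\}^d$ with the following property. For every halfspace, the fractions of $\Omega$ and of $\{0,1\}^d$ that lie in it differ by at most $\zeta$.*

For Theorem 3, [7] shows that every $\kappa$-wise independent uniform distribution has this property for a suitable constant $\kappa=\kappa(\zeta)$, and [1] constructs such a distribution.

## 2 Scheduling Unrelated Parallel Machines

There are $n$ jobs and $m$ machines, and job $j$ takes rational time $p_{ij}>0$ on machine $i$. A *schedule* assigns each job to one machine. The *load* of a machine is the total time of its jobs, and the *makespan* is the largest load. We denote the minimum makespan by $\mathrm{OPT}$.

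It is convenient to allow rational costs $c_{ij}\ge0$ from the start. The cost of a schedule is the sum of $c_{ij}$ over the pairs that it uses. For makespan minimization all costs are zero.

Suppose that some schedule $\sigma^*$ has makespan at most $T$ and cost at most $C$. Delete the pairs with $p_{ij}>T$ or $c_{ij}>C$. Divide the times by $T$ and, if $C>0$, the costs by $C$. We call the result a *normalized instance*. Its times and costs are at most 1, and $\sigma^*$ has makespan and cost at most 1. If no such $\sigma^*$ exists, our algorithms still stop within their resource bounds, possibly with no output.

We will split machines into parts, so we consider a slightly more general linear program. An *assignment program* has a set $I$ of machines, the $n$ jobs, a set $E$ of allowed pairs, and rational sizes $a_{ij}$, capacities $b_i$ and costs $c_{ij}$, all in $[0,1]$. It asks for $x\in\mathbb R_{\ge0}^E$ with

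$$
\sum_i x_{ij}=1\quad(\text{all } j),\qquad \sum_j a_{ij}x_{ij}\le b_i\quad(\text{all } i),\qquad c\cdot x\le 1. \tag{LP}
$$

A *$\delta$-solution* is a non-negative vector that satisfies the equations exactly and violates each of the other constraints by at most $\delta$. A *unit machine* has capacity 1 and size 1 on all of its pairs. All programs below have length polynomial in $N$.

## 3 Finding a $\delta$-Solution for (LP) from Bipartite Matchings

We begin with the discrete problem to which (LP) will be reduced.

**Proposition 4.** *Let $f:\{0,\dots,D\}^s\to\mathbb Z$ be a sum of terms $f_k(z_k)$ and terms $f_e(z_k,z_l)$, where $e=(k,l)$ ranges over a set of pairs of distinct indices. Suppose that the terms are given as tables of integers of absolute value at most $U$, and that for all $e$ and $1\le\alpha,\beta\le D$,*

$$
\Delta_e(\alpha,\beta):=f_e(\alpha,\beta)-f_e(\alpha-1,\beta)-f_e(\alpha,\beta-1)+f_e(\alpha-1,\beta-1)\le0 .
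$$

*Then a minimizer of $f$ can be found in time polylogarithmic in $sDU$, with a number of processors polynomial in $sDU$.*

*Proof.* Let $g_k(\alpha)$ be the value of $f$ when $z_k=\alpha$ and all other coordinates are zero. For $1\le\alpha,\beta\le D$, introduce the following weighted elements.

- The element $(k,\alpha)$ has weight $g_k(\alpha)-g_k(\alpha-1)$. It *requires* all $(k,\alpha')$ with $\alpha'<\alpha$.
- For $e=(k,l)$, the element $(e,\alpha,\beta)$ has weight $\Delta_e(\alpha,\beta)$. It requires all $(k,\alpha')$ with $\alpha'\le\alpha$ and all $(l,\beta')$ with $\beta'\le\beta$.

This relation is transitive. Call a set *closed* if it contains everything that its elements require, and write $\omega$ for weight.

For a point $z$, let $S(z)$ consist of all $(k,\alpha)$ with $\alpha\le z_k$ and all $(e,\alpha,\beta)$ with $\alpha\le z_k$ and $\beta\le z_l$. This set is closed, and telescoping gives $\omega(S(z))=f(z)-f(0)$. Conversely, given a closed set $S$, let $z_k$ be the largest $\alpha$ with $(k,\alpha)\in S$, or 0 if there is none. Then $S\subseteq S(z)$, and the additional elements have non-positive weight. So it suffices to find a closed set of minimum weight.

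Build a bipartite graph with sides $A$ and $B$. Put $|\omega(p)|$ copies of each negative element $p$ in $A$, and $\omega(p')$ copies of each positive element $p'$ in $B$. Join a copy of $p$ to a copy of $p'$ when $p$ requires $p'$. Write $\Gamma(X)$ for the neighbourhood of $X\subseteq A$.

If $S$ is closed and $X$ consists of all copies of its negative elements, then $|\Gamma(X)|-|X|\le\omega(S)$. If $X\subseteq A$ is arbitrary and $S$ is the least closed set containing the elements represented in $X$, then $\omega(S)\le|\Gamma(X)|-|X|$. The deficiency form of Hall's theorem therefore gives

$$
\min_{S\text{ closed}}\omega(S)=\min_{X\subseteq A}\bigl(|\Gamma(X)|-|X|\bigr)=\nu-|A|,
$$

where $\nu$ is the size of a maximum matching.

To test whether $\nu\ge r$, for $r\le\min(|A|,|B|)$, add $|B|-r$ vertices adjacent to all of $B$ and $|A|-r$ vertices adjacent to all of $A$. The new graph has a perfect matching exactly when $\nu\ge r$. We run these tests for all $r$ by Theorem 1.

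It remains to find the set. Closed sets are preserved by union and intersection, and $\omega(S\cap S')+\omega(S\cup S')=\omega(S)+\omega(S')$. Hence the intersection of all closed sets of minimum weight again has minimum weight. An element belongs to this intersection exactly when raising its weight by one raises the minimum. We test all elements in parallel. $\square$

Now take an assignment program, and put

$$
s=|I|+n,\qquad Q=\lceil 15s/\delta\rceil,\qquad \gamma=Q^{-2},\qquad h=Q^{-6}.
$$

Round the sizes and costs down, and the capacities up, to multiples of $1/Q$. This preserves feasibility. For the rounded data, introduce a variable $u_i$ for each machine and a variable $v_j$ for each job. With $w=(u,v)$ and $\xi_+=\max(\xi,0)$, define

$$
G(w)=\sum_i b_iu_i-\sum_j v_j+\frac\gamma2\|w\|^2+\frac1{2\gamma}\sum_{ij\in E}(v_j-a_{ij}u_i-c_{ij})_+^2 ,
$$

where the norm is Euclidean.

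**Proposition 5.** *Suppose that the rounded program is feasible. Let $w$ minimize $G$ on the grid $\{0,h,2h,\dots,2Q\}^s$, and put $y_{ij}=(v_j-a_{ij}u_i-c_{ij})_+/\gamma$. Then, for all $j$ and $i$,*

$$
\sum_i y_{ij}\ge1-\frac3Q,\qquad \sum_j a_{ij}y_{ij}\le b_i+\frac3Q,\qquad c\cdot y\le1+\frac3Q .
$$

*Proof.* Let $x^*$ be feasible, so that $\|x^*\|^2\le n$. For real $\xi$ and $x\ge0$ we have $\xi_+^2/(2\gamma)\ge x\xi-\gamma x^2/2$. Apply this to each pair with $x=x^*_{ij}$. The terms linear in $v$ cancel, and the coefficient of each $u_i$ is non-negative. Thus

$$
G(w)\ge\frac\gamma2\|w\|^2-1-\frac{\gamma n}2. \tag{1}
$$

Since $G(w)\le G(0)=0$, we get $\|w\|^2\le2Q^2+n\le3Q^2$. In particular, every coordinate of $w$ is less than $2Q$.

The function $G$ is differentiable, with

$$
\frac{\partial G}{\partial u_i}=b_i+\gamma u_i-\sum_j a_{ij}y_{ij},\qquad
\frac{\partial G}{\partial v_j}=-1+\gamma v_j+\sum_i y_{ij}. \tag{2}
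$$

Each partial derivative is Lipschitz in its own variable, with constant at most $\gamma+(s-1)/\gamma\le Q^3$. Changing $w_k$ by $\pm h$ therefore changes $G$ by at most $\pm h\,\partial_kG(w)+Q^3h^2/2$. We can increase any coordinate, or decrease any positive coordinate, without leaving the grid. By minimality,

$$
\partial_kG(w)\ge-Q^{-3}\ \text{ for all }k,\qquad \partial_kG(w)\le Q^{-3}\ \text{ whenever }w_k>0. \tag{3}
$$

Since $\gamma w_k\le2/Q$, the first two claims follow from (2) and (3).

For the cost, use (2) and the identity $y_{ij}(v_j-a_{ij}u_i)=\gamma y_{ij}^2+c_{ij}y_{ij}$ to obtain

$$
\sum_k w_k\,\partial_kG(w)=G(w)+\frac\gamma2\bigl(\|w\|^2+\|y\|^2\bigr)+c\cdot y .
$$

By (3), the left side is at most $2sQ^{-2}\le2/Q$. Together with (1), this gives $c\cdot y\le2/Q+1+\gamma n/2\le1+3/Q$. $\square$

**Theorem 6.** *There is an efficient algorithm that, given an assignment program and $\delta$, returns a $\delta$-solution or reports failure. It does not fail on a feasible program.*

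*Proof.* On the grid, every term of $2Q^{14}G$ is an integer of absolute value $Q^{O(1)}$. Each coordinate takes $2Q^7+1$ values.

A two-variable term has the form $\phi(\beta h-a\alpha h-c)$ with $\phi$ convex and $a\ge0$. Setting $\xi=(\beta-1)h-a\alpha h-c$, its mixed difference is

$$
[\phi(\xi+h)-\phi(\xi)]-[\phi(\xi+ah+h)-\phi(\xi+ah)]\le0 .
$$

So Proposition 4 finds a minimizer $w$ efficiently. Compute $y$, and put $x_{ij}=y_{ij}/\sum_r y_{rj}$. Return $x$ if it is defined and is a $\delta$-solution, and report failure otherwise.

If the program is feasible, Proposition 5 shows that $x$ is defined and that $x\le(1+6/Q)y$. Restoring the original sizes and costs adds at most $n/Q$ to each load and to the cost. In terms of the original data, the load of $i$ is thus at most

$$
\frac nQ+\Bigl(1+\frac6Q\Bigr)\Bigl(b_i+\frac4Q\Bigr)\le b_i+\frac{15n}Q\le b_i+\delta .
$$

The cost is at most $n/Q+(1+6/Q)(1+3/Q)\le1+\delta$. $\square$

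## 4 Rounding of the Fractional Solution

For a fractional assignment $x$ and $t\ge0$, put

$$
X_i(t)=\sum_{j:\,a_{ij}>t}x_{ij}.
$$

The integral of $X_i$ over $[0,1]$ is the load $\ell_i(x)=\sum_j a_{ij}x_{ij}$.

**Proposition 7.** *Let $x$ be a $\delta$-solution, and let $\theta_i\ge0$ be rational shifts with $\Theta=\sum_i\theta_i\le1-\delta$. An efficient algorithm finds an integral assignment with the following properties.*

*a) Its cost is at most $(1+2\delta)/(1-\Theta)$.*

*b) For all $i$ and $t\ge0$, machine $i$ receives at most $\lceil X_i(t)-\theta_i\rceil$ jobs of size greater than $t$.*

*Proof.* For each machine $i$, sort its jobs by non-increasing size. Lay out consecutive intervals of lengths $x_{ij}$ in this order, starting at $-\theta_i$. For $r=1,\dots,n$, the *slot* $(i,r)$ is the interval $[r-1,r]$. Give the edge between job $j$ and slot $(i,r)$ cost $c_{ij}$, and give it value equal to the length of their overlap.

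These values form a fractional matching of total value at least $n-\Theta$ and cost at most $1+\delta$. If a job of size greater than $t$ overlaps slot $(i,r)$ in positive length, then $r-1<X_i(t)-\theta_i$. Also $\lceil X_i(t)-\theta_i\rceil\ge0$, since $\theta_i<1$. Hence every integral matching in the support satisfies b).

Let $\Lambda=(1+2\delta)/(1-\Theta)\le3/\delta$. For a fractional matching $z$, define

$$
\Phi(z)=\operatorname{cost}(z)+\Lambda\Bigl(n-\sum_e z_e\Bigr).
$$

Round the edge values down to multiples of $2^{-B}$, with $B=O(\log(N/\delta))$ so large that their sum falls by less than $\delta^2/3$. The resulting $z$ satisfies

$$
\Phi(z)<1+\delta+\Lambda\Theta+\delta=\Lambda .
$$

We now remove one bit at a time. Suppose that all values are multiples of $2^{-r}$, where $r\ge1$, and call an edge *odd* if its value is an odd multiple. At each vertex, pair up the odd edges, leaving at most one unpaired. The pairings at jobs and the pairings at slots are two matchings on the set of odd edges. So pointer jumping colours the odd edges with two colours in such a way that partners differ.

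Add $2^{-r}$ on one colour and subtract it on the other. Values remain non-negative, and the support does not grow. The sum at a vertex changes only if the vertex has an unpaired edge. In that case the sum was at most $1-2^{-r}$, and it changes by $2^{-r}$. We therefore obtain a fractional matching whose values are multiples of $2^{-(r-1)}$. Since $\Phi$ is affine, one of the two choices of sign does not increase $\Phi$, and we take that one.

After $B$ stages we have an integral matching with $\Phi<\Lambda$. It must cover all jobs, and its cost is less than $\Lambda$. $\square$

We record two consequences of b). If all sizes on machine $i$ are at most $P>0$, its load after rounding is at most

$$
\int_0^P\lceil X_i(t)-\theta_i\rceil\,dt<\ell_i(x)+(1-\theta_i)P. \tag{4}
$$

Also, a unit machine with shift $\delta$ receives at most one job, because $X_i(0)\le1+\delta$.

Taking every shift slightly below $1/m$ already gives makespan $2-1/m$, up to an inverse polynomial error. The rest of this section improves that bound.

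### Few Machines

**Proposition 8.** *Fix $0<\varepsilon\le1/2$. On normalized instances with $m=O(\log N)$, a schedule with makespan and cost at most $1+\varepsilon$ can be found in NC.*

*Proof.* Let $q=\lceil3/\varepsilon\rceil$ and $\delta=1/(mq^2)$. A pair is *large* if $p_{ij}>1/q$, and its *class* is then $\lceil q^2p_{ij}\rceil$. A *pattern* is a multiset of classes $g_1,\dots,g_r$ with $r<q$ and

$$
b:=1-\sum_{l=1}^r\frac{g_l-1}{q^2}\ge0 .
$$

There are at most $q^{2q}$ patterns. We try in parallel all $q^{O(qm)}=N^{O(1)}$ ways to give a pattern to each machine.

Replace machine $i$ by $r$ unit machines and one residual machine. The $l$-th unit machine accepts the jobs that are large on $i$ and have class $g_l$. The residual machine has capacity $b$ and accepts the jobs with $p_{ij}\le1/q$, with sizes $p_{ij}$. All pairs keep their costs. For the patterns given by $\sigma^*$, this program is feasible.

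Apply Theorem 6, and then Proposition 7 with shift $\delta$ on the unit machines and 0 elsewhere. Here $\Theta\le1/q$, so the cost is at most $(1+1/q)/(1-1/q)\le1+3/q$. By (4), the load of the original machine $i$ is at most

$$
\sum_{l=1}^r\frac{g_l}{q^2}+b+\delta+\frac1q\le1+\frac3q .
$$

We return any of the computed schedules that meets both bounds. $\square$

### General Case: Labelling the Machines

Fix $\varepsilon$ and $K$, and set

$$
H=\lceil16K/\varepsilon\rceil,\qquad k=2000KH,\qquad \eta=\frac{2K}m,\qquad \delta=\frac{\varepsilon}{16m}.
$$

Assume that $m>k$, so that $\eta<0.1$. We aim to save $\eta$ on every machine while using shift $\eta$ on at most $2m/H$ of them.

Let $\mu_i$ be the largest processing time that $\sigma^*$ places on machine $i$, or 0 if that machine is idle. A *labelling* $L$ calls each machine *light*, *heavy* or *open*. It is *correct* if $\mu_i\le0.9$ for all light machines and $\mu_i>0.8$ for all heavy machines. It defines an assignment program $P(L)$ as follows.

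- An open machine keeps all its pairs, with sizes $p_{ij}$ and capacity 1.
- A light machine keeps the pairs with $p_{ij}\le0.9$, with sizes $p_{ij}$ and capacity 1.
- A heavy machine is split in two. A unit machine takes the pairs with $p_{ij}>0.8$. A residual machine of capacity $0.2$ takes the pairs with $p_{ij}\le0.2$, with sizes $p_{ij}$.

Costs are unchanged. If $L$ is correct, then $\sigma^*$ gives a feasible solution of $P(L)$.

Let $S$ be a set of $k$ open machines. We call $S$ *fillable* if there are distinct jobs $j_i$, for $i\in S$, such that each pair $ij_i$ is allowed, $p_{ij_i}>0.9$, and the algorithm of Theorem 6 succeeds on $P(L)$ once all other pairs containing these jobs are deleted. We call $S$ *clearable* if that algorithm succeeds once the pairs $ij$ with $i\in S$ and $p_{ij}>0.8$ are deleted. In either case we keep one returned vector as a *witness*. Every witness is a $\delta$-solution of $P(L)$.

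Since $k$ is constant, all fillable and clearable sets can be listed in NC. By Theorem 2, applied to their intersection graphs, we find a maximal family of disjoint fillable sets and a maximal family of disjoint clearable sets. Let $W_1$ and $W_2$ be the sets of open machines missed by the first and the second family, respectively. Call $L$ *terminal* if $|W_1\cup W_2|\le m/H$.

**Lemma 9.** *One can construct in NC a list of terminal labellings, at least one of which is correct.*

*Proof.* We grow a tree whose root leaves every machine open. A terminal labelling is a leaf. Any other labelling has one child for each choice of sets $S_1\subseteq W_1$ and $S_2\subseteq W_2$, each of size less than $k$. In that child:

- the machines of $S_1$ become heavy, and the other machines of $W_1$ become light;
- a machine of $W_2\setminus W_1$ becomes light if it is in $S_2$, and heavy otherwise.

Each step labels more than $m/H$ open machines. The tree thus has depth at most $H$ and degree at most $(m+1)^{2k}$, and it can be built in NC level by level.

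The root is correct. Suppose that a non-terminal $L$ is correct. Any $k$ open machines with $\mu_i>0.9$ form a fillable set, because $\sigma^*$ survives the deletions for the right choice of jobs. By maximality, $S_1=\{i\in W_1:\mu_i>0.9\}$ has fewer than $k$ elements. In the same way, any $k$ open machines with $\mu_i\le0.8$ form a clearable set, so $S_2=\{i\in W_2:\mu_i\le0.8\}$ has fewer than $k$ elements. The child given by these two sets is correct. Hence some leaf is correct. $\square$

Given a $\delta$-solution of $P(L)$, call an open machine *safe* if

$$
\int_0^1\lceil X_i(t)\rceil\,dt\le2+\delta-\eta .
$$

A safe machine needs no shift. Safety can be tested in NC, since $X_i$ is a step function.

**Lemma 10.** *For a correct terminal labelling $L$, one can find in NC a $\delta$-solution of $P(L)$ in which at most $2m/H$ open machines are unsafe.*

*Proof.* Let $x^1,\dots,x^R$ be the witnesses of the two families, together with one $\delta$-solution of $P(L)$ from Theorem 6. Then $1\le R\le2m/k+1\le3m/k$.

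Put $B=\lceil\log(8H)\rceil$. For bits $\xi_{rl}\in\{0,1\}$, define

$$
\lambda_r=1+\sum_{l=1}^B2^{-l}\xi_{rl},\qquad x=\frac{\sum_r\lambda_rx^r}{\sum_r\lambda_r}.
$$

Every such $x$ is a $\delta$-solution, and $\sum_r\lambda_r\le6m/k$. Choose the bits uniformly from the multiset $\Omega$ of Theorem 3, with $\zeta=1/(8H)$.

Fix an open machine $i\notin W_1\cup W_2$ and a point $t\in[0.8,0.9]$. The witness of the fillable set containing $i$ assigns to $i$ a whole job of size greater than $0.9$. Also, $tX_i(t)\le\ell_i(x)\le1+\delta$. So for every choice of the bits,

$$
20\eta\le\frac k{6m}\le X_i(t)<2. \tag{5}
$$

Call $t$ *exceptional* if $1<X_i(t)<1+20\eta$. Write $X_i^r$ for the function belonging to $x^r$, and let

$$
Z=\sum_r\lambda_r\bigl(X_i^r(t)-1\bigr)=\bigl(X_i(t)-1\bigr)\sum_r\lambda_r .
$$

If $t$ is exceptional, then $0<Z\le\beta$, where $\beta=240K/k\le1/(8H)$.

The witness $x^{r_0}$ of the clearable set containing $i$ has $X_i^{r_0}(t)=0$. Hence $\lambda_{r_0}$ has coefficient $-1$ in $Z$. Suppose first that the bits are fully independent, and condition on all the other $\lambda_r$. Then $Z$ is uniform on $2^B$ points spaced $2^{-B}$ apart, so

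$$
\Pr[0<Z\le\beta]\le\beta+2^{-B}\le\frac1{4H}.
$$

Since $Z$ is affine in the bits, this event is the difference of two nested halfspaces. Under $\Omega$, the point $t$ is therefore exceptional with probability at most $1/(4H)+2\zeta=1/(2H)$.

The set of exceptional points in $[0.8,0.9]$ thus has expected measure at most $0.05/H$. By Markov's inequality, its measure exceeds $0.05$ with probability at most $1/H$. At each non-exceptional point of this interval, (5) gives $\lceil X_i(t)\rceil\le X_i(t)+1-20\eta$. So if the measure is at most $0.05$, then

$$
\int_0^1\lceil X_i(t)\rceil\,dt\le\ell_i(x)+1-0.05\cdot20\eta\le2+\delta-\eta ,
$$

and $i$ is safe.

The expected number of unsafe open machines is therefore at most $|W_1\cup W_2|+m/H\le2m/H$. We try all points of $\Omega$ in parallel and keep the best. $\square$

**Proposition 11.** *Fix $0<\varepsilon\le1/2$ and an integer $K\ge1$. On every normalized instance, a schedule with makespan at most $\rho(\varepsilon,K)$ and cost at most $1+\varepsilon$ can be found in NC.*

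*Proof.* If $m\le\max(K\log N,k)$, use Proposition 8. This suffices, because $1+\varepsilon\le3/2\le2-K/m$ whenever $m>K\log N$.

Otherwise, process all labellings from Lemma 9 in parallel, dropping any for which the construction of Lemma 10 fails. Consider a correct labelling and the solution that Lemma 10 gives for it. Apply Proposition 7 with shift $\eta$ on the unsafe open machines, $\delta$ on the unit machines, and 0 elsewhere. Then

$$
\Theta\le\frac{2m}H\,\eta+m\delta\le\frac{5\varepsilon}{16}.
$$

The cost is at most $(1+\varepsilon/8)/(1-5\varepsilon/16)\le1+\varepsilon$. By (4), the loads of the original machines are at most:

- $2+\delta-\eta$ on a safe open machine, by the definition of safety;
- $(1+\delta)+(1-\eta)$ on an unsafe open machine;
- $(1+\delta)+0.9$ on a light machine;
- $1+(0.2+\delta)+0.2$ on a heavy machine.

Each of these is at most $2+\delta-\eta\le2-K/m$. We return any computed schedule that meets both bounds. $\square$

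We can now prove the main result.

**Theorem 12.** *Fix $0<\varepsilon\le1/2$ and an integer $K\ge1$. There is a deterministic NC algorithm for Scheduling Unrelated Parallel Machines, with $m$ part of the input, whose schedule has makespan at most $(1+\varepsilon)\,\mathrm{OPT}$ if $m\le K\log N$, and at most $(2-K/m)\,\mathrm{OPT}$ otherwise.*

*Proof.* Let $T_0=\max_j\min_i p_{ij}$, so that $T_0\le\mathrm{OPT}\le nT_0$, and let $\tau=\varepsilon/(3m)$. For each $T=(1+l\tau)T_0$ with $l=0,\dots,\lceil n/\tau\rceil$, normalize the instance and apply Proposition 11 with parameters $\varepsilon/3$ and $2K$. Return the best schedule found.

One of these values of $T$ lies in $[\mathrm{OPT},(1+\tau)\mathrm{OPT}]$. If $m\le2K\log N$, the ratio is therefore at most $(1+\varepsilon/3)^2\le1+\varepsilon\le\rho(\varepsilon,K)$. Otherwise it is at most $(2-2K/m)(1+\tau)\le2-K/m$. $\square$

## 5 Extension

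### 5.1 The Generalized Assignment Problem

In this problem we are given the times, the costs, a makespan bound $T$ and a budget $C$. For fixed $m$, the guarantee in [23] is makespan $2T$ and $2+\varepsilon$ times the minimum cost. The sequential guarantee in [25], for arbitrary $m$, is makespan $2T$ with no loss in cost.

**Theorem 13.** *Let $m$ be arbitrary, and suppose that some schedule has makespan at most $T$ and cost at most $C$.*

*a) For fixed $0<\varepsilon\le1/2$ and integer $K\ge1$, a schedule of makespan at most $\rho(\varepsilon,K)T$ and cost at most $(1+\varepsilon)C$ can be found in NC.*

*b) Given $0<\delta\le1$, an efficient algorithm finds a schedule of makespan less than $2T$ and cost at most $(1+\delta)C$.*

*c) If the costs and $C$ are integers and $C\le N^{O(1)}$, a schedule of makespan less than $2T$ and cost at most $C$ can be found in NC.*

*Proof.* Normalize the instance. Part a) is Proposition 11.

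For b), take the program with $a_{ij}=p_{ij}$ and $b_i=1$. Find a $\delta'$-solution for $\delta'=\delta/(8m)$, and round it with every shift equal to $\delta'$. By (4), each load is less than $(1+\delta')+(1-\delta')=2$. The cost is at most $(1+\delta/4)/(1-\delta/8)\le1+\delta$.

For c), apply b) with $\delta=1/(C+1)$. The resulting cost is an integer less than $C+1$. $\square$

### 5.2 The Role of Bipartite Matching

A standard reduction, noted for instance in [3], shows that the appeal to Theorem 1 cannot be avoided.

**Proposition 14.** *Finding a schedule of makespan less than $2\,\mathrm{OPT}$ is equivalent, under NC Turing reductions, to deciding whether a bipartite graph has a perfect matching.*

*Proof.* The algorithm of Theorem 12 uses Theorem 1 only for the matching tests in Proposition 4. This gives one direction. For the other, take a bipartite graph with $n$ vertices on each side. Set $p_{ij}=1$ on its edges and $p_{ij}=2$ elsewhere. The schedules of makespan less than 2 are exactly the perfect matchings, and they have makespan 1. So the schedule returned has makespan 1 if and only if the graph has a perfect matching. $\square$

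## 6 Conclusions

Unrelated machines can be scheduled in deterministic NC within a factor below 2, with no restriction on their number. For $m=O(\log N)$ the method gives an approximation scheme. Under the hypothesis of [2], the leading constant 2 for arbitrary $m$ is the best possible, even sequentially. Our proof needs $K$ to be constant, and it makes no attempt to economize on processors. It remains open whether a saving that grows polynomially faster than $1/m$ can be obtained in NC.
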